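# A Sharp Modulus of Continuity for the Breakdown of Decoupling Fields with Value-Dependent Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zhang solved, on a short time interval, a master equation in which the jump sizes depend on the value function. Their route to longer intervals requires a uniform Lipschitz bound on the decoupling field. We determine how far this requirement can be weakened in the state variable. We assume a finite jump intensity and $C_b^2$ coefficients, with drift and driver independent of $z$ and volatility independent of the value. In this class, a modulus of continuity $\omega$ forces a uniform Lipschitz bound on all $C^{1,1}$ decoupling fields if and only if
$$\int_0^1\frac{dr}{\omega(r)\log(1+\omega(r)/r)}=\infty .$$
Thus log-Lipschitz continuity suffices, but Osgood's condition does not. Whenever the integral converges, we construct a one-dimensional pure-jump equation, smooth in space and continuous in time, whose classical solution keeps the modulus $C\omega$ up to a critical time. Beyond that time no Borel decoupling field exists. An explicit autonomous equation breaks down in the same way, although its solution stays bounded in every Hölder space of exponent below one.

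**Keywords:** master equations, forward-backward SDEs with jumps, decoupling fields, continuation criteria, blow-up.

## 1. Introduction

We study the breakdown of solutions to the master equation
$$\partial_tV+\mathcal L[V(t,\cdot,\mu)](x)+\int_{\mathbb R^d}\mathcal L\Big[\frac{\delta V}{\delta\mu}(t,x,\mu,\cdot)\Big](v)\,\mu(dv)+f(t,x,\mu,V)=0,\qquad V(T)=g, \tag{1}$$
where, with $V=V(t,x,\mu)$,
$$\mathcal L\phi(x)=b(t,x,\mu,V)\cdot\nabla\phi+\tfrac12\sigma\sigma^\intercal(t,x,\mu):\nabla^2\phi+\int_E\big[\phi(x+h(t,x,\mu,V,\theta))-\phi(x)\big]\nu(d\theta).$$
The measure $\nu$ is finite. Since $h$ depends on $V$, the unknown is composed with itself.

For diffusions, Chassagneux, Crisan and Delarue [4] obtained classical solutions of master equations as decoupling fields of McKean–Vlasov forward-backward SDEs (MV-FBSDEs). Li [10] treated decoupled systems with jumps. Liu and Zhang [11] treated coupled systems with value-dependent jumps, including (1), on a short interval. In [11, Remark 1] they note that their estimates extend to any horizon if the system is well posed and $V$ is uniformly Lipschitz. A Lipschitz bound is also the continuation criterion of Fromm and Imkeller [8] and of Ma et al. [12].

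Global results need additional structure. Uniformly elliptic noise is used by Delarue [5], by Carmona and Delarue [3], and, for value-dependent jumps, by Shamarova and Sá Pereira [15]. Monotonicity is used by Feng and Garry [6]. Without such structure, two questions arise. Which bounds weaker than Lipschitz continuity still prevent blow-up? After blow-up, does some less regular decoupling field survive?

We answer the first question in the state variable, for $C_b^2$ coefficients of the form appearing in (1). A modulus of continuity $\omega$ in $x$ always prevents the blow-up of $\partial_xV$ exactly when
$$\int_0^1\frac{dr}{\omega(r)\log(1+\omega(r)/r)}=\infty \tag{2}$$
(Theorems 1 and 3). Condition (2) holds for $r\log(1/r)$. It fails for $r\log(1/r)\log\log(1/r)$, although this modulus satisfies Osgood's condition $\int_0^1dr/\omega(r)=\infty$.

The additional logarithm comes from the dependence of $h$ on the value: without that dependence, Osgood's condition suffices (Remark 2). Informally, when the slope is $K$, the jump term moves an oscillation of the gradient from scale $r$ to scale $r/K$ in time $1/K$. In the same time a drift changes the scale only by a bounded factor.

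The answer to the second question is negative. For each $\omega$ violating (2), our example has no Borel decoupling field on any longer interval. The same occurs for
$$\partial_sw(s,x)=w\big(s,\sin(x+w(s,x))\big)-w(s,x),\qquad w(0,x)=\sin x,$$
cut off for large $|x|$ so that the jumps are bounded. Its solution is smooth for $s<1$ and Hölder continuous of every order below one at $s=1$. It has no bounded Borel continuation satisfying the equation at every $x$ (Theorem 2).

All our examples satisfy the assumptions of [11] and are independent of $\mu$. Theorem 1 allows dependence on $\mu$, but it does not weaken the Lipschitz requirement in $\mu$. It also does not cover the dependence of $b,f$ on $z$ or of $\sigma$ on $y$, both of which [11] permits.

Several ideas come from earlier work. Theorem 1 follows the pattern of the logarithmic continuation criteria of fluid mechanics [1, 9], with an exponent adapted to the scale as in Yudovich [16]. The construction in Section 5 resets part of the system by running it backwards, as in Bennett's reversible computation [2]. The non-existence proof uses sliding motion [7]. Its final obstruction, that different histories require different values at one state, resembles the one found by Peleg and Yaari [14] in economics. Evolution equations with self-composition were studied by Miranda and Pascali [13].

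Section 2 collects definitions and elementary facts. Section 3 proves that (2) is sufficient, Section 4 proves the non-existence result, and Section 5 proves that (2) is necessary.

## 2. Preliminary

### 2.1. Notations

We write $\|\cdot\|$ for the supremum norm and $[\phi]_\gamma$ for the Hölder seminorm of order $\gamma\in(0,1]$. We set $\|\phi\|_\gamma=\|\phi\|+[\phi]_\gamma$ and $\lambda=\nu(E)$.

A *modulus* is a continuous nondecreasing function $\omega$ on $(0,\infty)$ such that $\omega(r)/r$ is nonincreasing and at least $1$. Put
$$[\phi]_\omega=\sup_{x\ne x'}\frac{|\phi(x)-\phi(x')|}{\omega(|x-x'|)},\qquad \Lambda(\ell)=e^\ell\omega(e^{-\ell}),\qquad \ell_n=\inf\{\ell\ge0:\Lambda(\ell)\ge2^n\}.$$
Condition (2) is unchanged when $\omega$ is multiplied by a constant.

**Lemma 1.** *Condition (2) holds if and only if $\sum_{n\ge1}\ell_n/(n2^n)=\infty$.*

*Proof.* The integral in (2) equals $\int_0^\infty d\ell/(\Lambda\log(1+\Lambda))$. Since $\Lambda$ is nondecreasing,
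$$\sum_{n\ge1}\frac{\ell_n}{n2^n}=\int_0^\infty\sum_{n:\,2^n>\Lambda(\ell)}\frac1{n2^n}\,d\ell .$$
The inner sum is comparable to its first term, hence to $1/(\Lambda\log(1+\Lambda))$. ∎

### 2.2. Decoupling fields

Let $W$ be a Brownian motion and $N$ an independent Poisson random measure with intensity $dt\,\nu(d\theta)$. All coefficients are Borel and Lipschitz in $(x,y)$, and $b,\sigma,f,g$ are bounded. Given a flow $(\mu_s)$ in $\mathcal P_2(\mathbb R^d)$, consider square-integrable solutions of
$$\begin{aligned}
X_s&=x+\int_t^sb(r,X_r,\mu_r,Y_r)dr+\int_t^s\sigma(r,X_r,\mu_r)dW_r+\int_t^s\!\!\int_Eh(r,X_{r-},\mu_r,Y_{r-},\theta)N(dr,d\theta),\\
Y_s&=g(X_T,\mu_T)+\int_s^Tf(r,X_r,\mu_r,Y_r)dr-\int_s^TZ_rdW_r-\int_s^T\!\!\int_EH_r(\theta)\tilde N(dr,d\theta).
\end{aligned}\tag{3}$$
The MV-FBSDE is (3) with a random initial value $\xi$ and the constraint $\mu_s=\mathbb P_{X_s}$.

**Definition 1.** A bounded Borel function $V$ is a *decoupling field* on $[t_0,T]$ if every $(t_1,\mu)\in[t_0,T]\times\mathcal P_2(\mathbb R^d)$ admits a continuous flow $(\mu_s)_{s\in[t_1,T]}$, with $\mu_{t_1}=\mu$, that has the following property. For every $(t,x)\in[t_1,T]\times\mathbb R^d$, system (3) has a solution with $Y_s=V(s,X_s,\mu_s)$ for all $s$.

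The field is *regular* if $\partial_xV$ exists, is bounded, and is uniformly Lipschitz in $x$.

The function $V(t,x,\mu)=Y_t^{t,x,\mu}$ of [11] is a regular decoupling field, with $\mu_s=\mathbb P_{X_s^{t_1,\xi}}$. We do not require the flow to be an equilibrium, which only strengthens our results.

Fix such a flow, put $u(s,x)=V(s,x,\mu_s)$, and omit $\mu_s$ from the coefficients. With $u=u(s,x)$, define
$$B=b(s,x,u),\qquad \Phi_\theta=x+h(s,x,u,\theta),\qquad F=f(s,x,u)+\int_Eu(s,\Phi_\theta)\,\nu(d\theta).$$

**Lemma 2.** *Suppose that $u$ is uniformly Lipschitz in $x$, or that $b=\sigma=0$. Let $d\Xi_r=B(r,\Xi_r)dr+\sigma(r,\Xi_r)dW_r$ with $\Xi_t=x$. Then, for $t\le s\le T$,*
$$u(t,x)=\mathbb E\Big[e^{-\lambda(s-t)}u(s,\Xi_s)+\int_t^se^{-\lambda(r-t)}F(r,\Xi_r)\,dr\Big].\tag{4}$$

*Proof.* Let $\tau$ be the first jump time of $N$ after $t$. Optional stopping gives $u(t,x)=\mathbb E[Y_{s\wedge\tau}+\int_t^{s\wedge\tau}f\,dr]$. Since $(X_{r-},Y_{r-})=(X_r,Y_r)$ for almost every $r$, the compensation formula gives
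$$\mathbb E[Y_\tau\mathbf 1_{\tau\le s}]=\mathbb E\int_t^s\mathbf 1_{r<\tau}\int_Eu(r,\Phi_\theta(r,X_r))\,\nu(d\theta)dr .$$
Before $\tau$ we have $X=\Xi$, and $\Xi$ is independent of $\tau$. This yields (4). ∎

### 2.3. The pure-jump equation

In our examples $d=1$, $b=\sigma=0$, $\nu$ is the counting measure on a finite set, and no coefficient depends on $\mu$. We call such data *admissible* if $f$, $g$, the functions $h_j=h(\cdot,j)$ and all their derivatives in $(x,y)$ are bounded and jointly continuous.

We express the data in the time to maturity $s=T-t\ge0$ and consider
$$\partial_sw=f(s,x,w)+\sum_j\big[w(s,x+h_j(s,x,w))-w\big],\qquad w(0,\cdot)=g. \tag{5}$$
A *Borel solution* is a bounded Borel function that satisfies the time-integrated form of (5) at every $x$. It is Lipschitz in $s$, uniformly in $x$. By Lemma 2, every decoupling field on $[t_0,T]$, even one that depends on $\mu$, yields a Borel solution on $[0,T-t_0]$.

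**Lemma 3.** *For admissible data the following hold.*

1. *There are $S\in(0,\infty]$ and a solution $w$ on $[0,S)$ that is $C^1$ in $s$ and has bounded $x$-derivatives of all orders on compact time intervals. If $S<\infty$, then $[w(s)]_1$ is unbounded as $s\uparrow S$.*
2. *Every Borel solution agrees with $w$ wherever both are defined.*
3. *From every initial time $t>T-S$, system (3) and the MV-FBSDE have unique solutions, and $Y_r=w(T-r,X_r)$.*

*Proof.* Write (5) as $w(s)=e^{-\lambda s}g+\int_0^se^{-\lambda(s-r)}F[w](r)\,dr$. At each time,
$$\|F[w]-F[w']\|\le C(1+[w]_1)\|w-w'\|,\qquad [F[w]]_1\le C(1+[w]_1)^2 .$$
Hence the Picard iteration converges uniformly, within a ball of Lipschitz functions, on an interval whose length is controlled by $[g]_1$. For $k\ge2$ we have $\|\partial_x^kF[w]\|\le C_k(1+\|\partial_x^kw\|)$, where $C_k$ involves only lower derivatives. So the iterates are bounded in every $C_b^k$ on the same interval. Restarting the construction proves the first claim.

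The first inequality requires no regularity of $w'$, so Gronwall's lemma proves the second claim.

For the third, put $u(r,x)=w(T-r,x)$ and construct $X$ jump by jump with $Y=u(\cdot,X)$. The chain rule gives (3), with $Z=0$ and $H=u(\Phi_\theta)-u$. For an arbitrary solution, the same chain rule gives
$$\mathbb E|Y_s-u(s,X_s)|\le C\int_s^T\mathbb E|Y_r-u(r,X_r)|\,dr .$$
Thus $Y=u(\cdot,X)$, which determines the solution. ∎

## 3. The Lipschitz estimate

### 3.1. Assumptions

**Assumption 1.** The coefficients are twice continuously differentiable in $(x,y)$. The first and second derivatives of $b,\sigma,f,g$ are bounded by $L$. Those of $h(\cdot,\theta)$ are bounded by $L(\theta)$, where $\int_E(1+L(\theta))^2\nu(d\theta)\le L$.

For finite $\nu$, the last condition is weaker than the exponential integrability assumed in [11].

### 3.2. From a modulus of continuity to a Lipschitz bound

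**Lemma 4.** *Let Assumption 1 hold and let $u$ come from a regular decoupling field. There are $\delta\in(0,1]$ and $C$, depending only on $d$ and $L$, with the following property. Let $K\ge2$ and $a\in(0,1]$ satisfy $K^a\le2$, and put $R(t)=[\nabla u(t)]_a$. If $\|\nabla u\|\le K$ on $[s',s]$ and $s-s'\le\delta/K$, then*
$$\bar R:=\sup_{[s',s]}R\le C\,(R(s)+K).$$

*Proof.* Let $\psi(x,y)$ be bounded by $L$ and $L$-Lipschitz. For $|x-x'|=r$, the increment of $\psi(\cdot,u)$ is at most $2L\min(1,Kr)\le4Lr^a$. We apply this to the first derivatives of the coefficients. With $\bar L=1+L(\theta)$, it gives
$$\|\nabla B\|\le CK,\quad[\nabla B]_a\le C(R+K),\quad\|\nabla\Phi_\theta\|\le C\bar LK,\quad[\nabla\Phi_\theta]_a\le C\bar L(R+K).$$
Moreover $[(\nabla u)\circ\Phi_\theta]_a\le R\,(C\bar LK)^a\le C\bar LR$. Therefore
$$\|\nabla F\|\le CK^2,\qquad[\nabla F]_a\le CK(R+K).\tag{6}$$

Fix $t\in[s',s]$. The derivative $D^x$ of $\Xi^x$ with respect to its starting point solves $dD=\nabla B(\Xi)D\,dr+\nabla\sigma(\Xi)D\,dW$. Since $(s-t)\|\nabla B\|\le C$, the Burkholder–Davis–Gundy and Gronwall inequalities give, for $r\in[t,s]$,
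$$\|D^x_r\|_{L^4}\le C,\qquad\|\Xi_r^x-\Xi_r^{x'}\|_{L^4}\le C|x-x'|.$$
Subtracting the equations for $D^x$ and $D^{x'}$, we obtain in the same way
$$\|D_r^x-D_r^{x'}\|_{L^2}\le C\big(1+(s-t)\sup[\nabla B]_a\big)|x-x'|^a\le C(1+\delta\bar R/K)|x-x'|^a .$$
Hence, for $\phi\in C_b^{1,a}$,
$$[\nabla\mathbb E\phi(\Xi_r)]_a\le C[\nabla\phi]_a+C\|\nabla\phi\|(1+\delta\bar R/K).$$
Apply this to both terms of (4) and use (6). The result is $R(t)\le C(R(s)+K)+C\delta\bar R$. Regularity gives $\bar R<\infty$, so the last term is absorbed when $\delta$ is small. ∎

**Theorem 1.** *Let Assumption 1 hold and let $\omega$ be a modulus satisfying (2). Let $V$ be a regular decoupling field of (3) on $[t_0,T]\subset[0,T]$ such that*
$$|V(t,x,\mu)-V(t,x',\mu)|\le\omega(|x-x'|)\quad\text{for all }t,x,x',\mu .$$
*Then $|\partial_xV|$ is bounded by a constant depending only on $d,L,T$ and $\omega$.*

*Proof.* Fix $(t_1,\mu)$ and let $u$ be as in Section 2.2. By (4), $t\mapsto u(t)$ is continuous in the supremum norm. By interpolation with the $C^{1,1}$ bound, so is $t\mapsto\nabla u(t)$.

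Fix $n_0\ge2$ with $2^{n_0}>L$, and suppose that $\|\nabla u\|$ reaches $2^{\bar n}$ for some $\bar n\ge n_0$. For $n_0\le n\le\bar n$, let $T_n$ be the last time at which $\|\nabla u\|=2^n$, and put $T_{n_0-1}=T$. Then $\|\nabla u\|\le2^n$ on $[T_n,T]$. Define
$$I_n=\sum_{k=n_0}^n2^k(T_{k-1}-T_k),\qquad\text{so that}\qquad\sum_{n=n_0}^{\bar n}2^{-n}I_n\le2T.\tag{7}$$

Fix $n$ and take $a=1/n$. For $k\le n$, Lemma 4 applies on $[T_k,T_{k-1}]$ with $K=2^k$, after this interval is cut into at most $1+2^k(T_{k-1}-T_k)/\delta$ pieces. Across each piece, $R+2^n$ grows by at most a fixed factor. Since $R(T)\le2L$,
$$R(T_n)\le e^{C_1(n+I_n)},\qquad C_1=C_1(d,L).$$
Take $r=\exp(-C_1n(n+I_n))$, so that $R(T_n)r^a\le1$. Taylor's formula gives
$$2^n=\|\nabla u(T_n)\|\le\frac{\omega(r)}r+1 .$$
Thus $\omega(r)/r\ge2^{n-1}$, which means $\ell_{n-1}\le C_1n(n+I_n)$. By (7),
$$\sum_{n=n_0}^{\bar n}\frac{\ell_{n-1}}{n2^n}\le2C_1(1+T).$$
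The full series diverges by Lemma 1, so $\bar n$ is bounded in terms of $d,L,T,\omega$. Since $u(t_1,\cdot)=V(t_1,\cdot,\mu)$ and $(t_1,\mu)$ was arbitrary, the theorem follows. ∎

**Remark 1.** Suppose that $V$ is a regular decoupling field on $[t,T]$ for every $t>t_*$, and that on $(t_*,T]$
$$|V(t,x,\mu)-V(t,x',\mu')|\le C\big(\omega(|x-x'|)+W_2(\mu,\mu')\big).$$
Under Assumption 1 and (2), Theorem 1 gives on $(t_*,T]$ the uniform Lipschitz bound required in [11, Remark 1].

**Remark 2.** If $h$ does not depend on $y$, Osgood's condition suffices. Indeed, $\|\nabla F\|\le CK$ and $[\nabla B]_1+[\nabla F]_1\le C([\nabla u]_1+K^2)$ in that case. The proof of Lemma 4 then works with $a=1$ and gives $\bar R\le C(R(s)+K^2)$. The proof of Theorem 1 yields $\ell_{n-1}\le C(n+I_n)$. Finally, as in Lemma 1, $\sum\ell_n2^{-n}$ is comparable to $\int_0^1dr/\omega(r)$.

## 4. The non-existence of decoupling fields

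### 4.1. Shock formation and sliding

We show that an infinite slope turns at once into a discontinuity. The jumps from a whole interval of other states are then drawn exactly onto this discontinuity, and those states require different values there.

**Proposition 1.** *Let $w$ be a bounded Borel function on $[S,S+\varepsilon]\times\mathbb R$ that is Lipschitz in $s$, uniformly in $x$. Assume that $w(S,\cdot)$ is continuous, vanishes at $0$ and at a point $x_*$, and satisfies $w(S,x)/x\to+\infty$ as $x\to0$. Let either $\varphi=\sin$ and $\kappa\equiv1$, or $\varphi=\mathrm{id}$ and $\kappa:(S,S+\varepsilon]\to(0,1]$ be nondecreasing. Then the equations*
$$\partial_sw(s,x)=w\big(s,\varphi(x+\kappa(s)w(s,x))\big)-w(s,x),\tag{8}$$
$$\partial_sw(s,x_*+x)=w\big(s,-\kappa(s)\sin(x+w(s,x_*+x))\big)-w(s,x_*+x)\tag{9}$$
*cannot both hold, for every $|x|\le1$, at almost every $s$.*

*Proof.* Suppose that they hold. We may decrease $\varepsilon$. Steps 1 and 2 treat $x>0$. They apply equally to $-w(s,-x)$, and we choose the constants for both signs.

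*Step 1: the sign is preserved.* Choose $\rho\le1$ with $w(S,x)\ge4x$ on $(0,\rho]$. Then choose $\rho'\le\rho/2$ and $\varepsilon\le1/2$ so that, at all times, $|w|\le\rho/2$ on $[0,\rho']$ and $w\ge2x$ on $[\rho',\rho]$. If $0<x\le\rho'$ and $y=w(s,x)\ge x$, then for both choices of $(\varphi,\kappa)$,
$$\max\{x,\kappa y/2\}\le\varphi(x+\kappa y)\le\rho.\tag{10}$$

Fix $x'\in(0,\rho')$. The infimum of $w(s,x)/x$ over $[x',\rho']$ is continuous in $s$. As long as it is at least $1$, (8) and (10) give $\partial_sw\ge-w$ on $[x',\rho']$, and hence $w\ge e^{-1/2}w(S,x)>2x$ there. So the infimum never falls to $1$.

Since $x'$ is arbitrary, at all times $w\ge2x$ on $(0,\rho]$ and $w\ge\frac12w(S,\cdot)$ on $(0,\rho']$. In particular, for each $M\ge1$ there is $\delta\in(0,\rho']$ such that, at all times,
$$w(s,x)\ge M\min(x,\delta),\qquad0<x\le\rho.\tag{11}$$

*Step 2: a discontinuity forms.* Put $c=\frac12\kappa(S+\varepsilon/4)$. Suppose that $cM\ge2$ and that (11) holds from some time $s_0\ge S+\varepsilon/4$ onwards. For $0<x\le\rho'$, put $y(s)=w(s,x)$. By (8), (10) and (11),
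$$\dot y\ge M\min(cy,\delta)-y\ge\tfrac12cMy\qquad\text{whenever }y\le\delta.\tag{12}$$
Therefore $y(s)\ge\min(\delta,2Mx)$ for $s\ge s_0+2/(cM)$. On $[\rho',\rho]$ we have $w\ge\delta$ anyway. So from that time on, (11) also holds with $(2M,\delta/(2M))$ in place of $(M,\delta)$.

Start from a pair $(M_0,\delta_0)$ given by Step 1, with $cM_0\ge2$. Put $M_k=2^kM_0$ and $\delta_{k+1}=\delta_k/M_{k+1}$. From time $S+\varepsilon/4+4/(cM_0)$ onwards, (11) holds for all pairs $(M_k,\delta_k)$ simultaneously.

By (12), the positive function $y$ then crosses $[\delta_{k+1},\delta_k]$ in time at most $2\log M_{k+1}/(cM_k)$. The sum of these times tends to zero as $M_0\to\infty$. Taking $M_0$ large and treating both signs, we find $\delta_*>0$ such that
$$\operatorname{sgn}(x)\,w(s,x)\ge\delta_*\qquad\text{for }0<|x|\le\rho,\quad s\ge S+\varepsilon/2.\tag{13}$$

*Step 3: incompatible values.* For small $|x|$, put $z(s)=x+w(s,x_*+x)$. By (9),
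$$\dot z=w(s,-\kappa\sin z)-z+x.$$
At almost every time with $0<|z|\le\rho$, Step 1 gives $\frac d{ds}|z|\le|x|$. After $S+\varepsilon/2$, (13) improves this to $\frac d{ds}|z|\le|x|-\delta_*$.

Since $z(S)\to0$ as $x\to0$, it follows that $z$ vanishes on $[S+3\varepsilon/4,S+\varepsilon]$ for every sufficiently small $x$. The equation for $z$ then gives $w(s,0)=-x$ almost everywhere on that interval. Two different values of $x$ give a contradiction. ∎

### 4.2. An autonomous example

Fix an odd $\chi\in C_b^\infty(\mathbb R)$ with $0\le\chi'\le1$ and $\chi(r)=r$ for $|r|\le5$.

**Theorem 2.** *Let $N$ be a Poisson process of rate one, let $d=1$, and let*
$$b=\sigma=f=0,\qquad h(x,y)=\sin(\chi(x)+y)-\chi(x),\qquad g(x)=\sin x.$$
*For $T-t<1$, the MV-FBSDE is uniquely solvable and (1) has a classical solution $V$, which satisfies*
$$|V(t,x,\mu)-V(t,x',\mu)|\le2r\,e^{2\sqrt{\log(1/r)}},\qquad r=|x-x'|<1/e .$$
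*For $T-t>1$, there is no decoupling field on $[t,T]$.*

*Proof.* The map $\Phi=x+h$ satisfies $|\partial_x\Phi|\le1$ and $|\partial_y\Phi|\le1$, and (5) reads
$$w(s,x)=e^{-s}\sin x+\int_0^se^{-(s-s')}w\big(s',\Phi(x,w(s',x))\big)\,ds'.\tag{14}$$
The Picard iteration preserves oddness, the bound $|w|\le1$, and nonnegativity on $[0,1]$.

By (14), $K(s)=[w(s)]_1$ is at most the solution of $\dot p=p(1+p)-p$ with $p(0)=1$, namely $1/(1-s)$. The slope $\partial_xw(s,0)$ solves this equation exactly. Hence $S=1$ in Lemma 3, and $V(t,x,\mu)=w(T-t,x)$ is a classical solution for $T-t<1$.

For $0<\gamma<1$, (14) and Gronwall's lemma give
$$[w(s)]_\gamma\le2\exp\int_0^s\big((1+K)^\gamma-1\big)ds'\le2\exp\int_0^1\frac{ds'}{(1-s')^{\gamma}}=2e^{1/(1-\gamma)} .$$
The choice $1-\gamma=(\log(1/r))^{-1/2}$ yields the stated modulus.

For $x\in[0,1]$, (14) shows that $e^sw(s,x)$ is nondecreasing in $s$. Thus the continuous odd limit $w(1,\cdot)$ satisfies
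$$\liminf_{x\to0}\frac{w(1,x)}x\ge\frac1{e(1-s)}\quad\text{for every }s<1 .$$
Also $w(s,\pi)=0$ for $s\le1$, because zero solves the Lipschitz ODE for $w(\cdot,\pi)$ on $[0,1)$.

A Borel solution on $[0,1+\varepsilon]$ would agree with $w$ on $[0,1]$, by Lemma 3. It would then satisfy (8) and (9) with $\varphi=\sin$, $\kappa=1$ and $x_*=\pi$. This contradicts Proposition 1. ∎

## 5. The optimality of the integral condition

Throughout this section $\omega$ is a modulus violating (2), so that $\sum\ell_n/(n2^n)<\infty$.

### 5.1. An auxiliary system

Consider five functions $w_i(s,x)$ on the line satisfying
$$\partial_sw_i=e_i(s)w_i+\sum_{j=1}^4w_j\big(s,c_{ij}(s)w_i\big),\qquad0\le i\le4.\tag{15}$$
For bounded continuous $e_i$ and $c_{ij}$, solutions are bounded a priori. The proof of Lemma 3 therefore applies: a smooth solution continues as long as it stays Lipschitz. Odd data give odd solutions. Since then $w_j(s,0)=0$, the zeros of each $w_i$ are preserved.

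**Proposition 2.** *There exist $S<\infty$, continuous functions $e_i$ and $c_{ij}$ that vanish on $[S,\infty)$ and satisfy $|c_{ij}|\le1$, and a smooth solution of (15) on $[0,S)$ with the following properties.*

1. *Each $w_i(s,\cdot)$ is odd, supported in $[-1,1]$ and bounded by $1$, and $\sup_{s<S}[w_i(s)]_\omega<\infty$.*
2. *As $s\uparrow S$ we have $\partial_xw_0(s,0)\to\infty$, and the limit $w_0(S,\cdot)$ satisfies $w_0(S,x)/x\to+\infty$ as $x\to0$.*

*If $\omega(r)\ge r\log^{1+\varepsilon}(1/r)$ for some $\varepsilon>0$ and all small $r$, then $e_i$ and $c_{ij}$ can be taken $C^\infty$.*

*Proof.* We increase the slopes in stages. Each stage amplifies a very small difference between two of the functions. The smaller this difference is initially, the finer the scale on which the new slope appears.

*Step 1: parameters.* We choose $n_0\ge9$ and numbers $c_n,\tau_n>0$, for $n\ge n_0$, such that
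$$2^{-n/2}\le c_n\le1,\qquad c_n\to0,\qquad\sum\tau_n<\infty,\qquad J_n:=2^{n-1}c_n\tau_n\ge\frac{16\ell_n}n+6n.\tag{16}$$
To do so, put $\rho_n=2^{1-n}(16\ell_n/n+6n)$, which is summable. Take $c_n=(\sum_{k\ge n}\rho_k)^{1/2}$ and $\tau_n=\rho_n/c_n$. Then $\tau_n\le2(c_n-c_{n+1})$, and (16) holds when $n_0$ is large.

Under the additional hypothesis on $\omega$, we have $\ell_n\le2^{n/(1+\varepsilon)}$ for large $n$. In that case we take instead $c_n=2^{-\sqrt n}$ and $\tau_n=n^{-2}$.

Define $\eta_n>0$ by $1-e^{-\eta_n}=\frac34e^{-J_n}$. Then
$$\eta_n\le e^{\eta_n}-1\le3e^{-J_n}.\tag{17}$$
Fix $\beta\in C_c^\infty(0,1)$, symmetric about $1/2$, with $0\le\beta\le1$ and $\int\beta=1/2$.

*Step 2: the stages.* A *profile of slope $K$* is a smooth odd function $P$, supported in $[-1,1]$ and nonnegative on $[0,\infty)$, with $P'(0)=[P]_1=K$.

Split the indices into the groups $\{0,1,2\}$ and $\{3,4\}$. At the start of stage $n$, all functions in one group, called *active*, equal a profile $P$ of slope $K=2^n$. All functions in the other, *passive*, group equal a profile $Q$ of slope $K/2$. For $n=n_0$ we choose such profiles bounded by $1/2$.

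Let $(p,q)$ be whichever of $(1,2)$ and $(3,4)$ lies in the active group. Let $\mathcal I$ consist of $p$ and the passive indices. Stage $n$ has four phases, each of length $\tau_n$. Measuring $s$ from the start of the phase, put
$$c(s)=c_n\beta(s/\tau_n),\qquad\bar e(s)=2\eta_n\tau_n^{-1}\beta(s/\tau_n).$$
The only nonzero coefficients are the following.

- Phase I: $e_i=\bar e$ for $i\in\mathcal I$.
- Phase II: $c_{ip}=c$ and $c_{iq}=-c$ for $i\in\mathcal I$.
- Phase III: $c_{pp}=-c$ and $c_{pq}=c$.
- Phase IV: $e_p=-\bar e$.

The total duration is $S=4\sum\tau_n$. By (16), $\tau_n\ge2^{-n}$, so (17) gives $\eta_n/\tau_n\to0$. Hence the coefficients are continuous at $S$. With the second choice of parameters, $(c_n+\eta_n)\tau_n^{-k}\to0$ for every $k$, so they are $C^\infty$.

*Step 3: slopes.* Phase I multiplies $w_i$ by $e^{\eta_n}$ for $i\in\mathcal I$. In Phase II, put $m=w_p-P$. Since $w_q=P$ is odd,
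$$\partial_sw_i=m(s,cw_i)\quad(i\in\mathcal I),\qquad\partial_sm=m\big(s,c(P+m)\big),\qquad m(0)=(e^{\eta_n}-1)P.\tag{18}$$
The Picard iteration preserves the inequality $m\ge0$ on $[0,\infty)$. Hence $w_i(s,x)$ is nonnegative and nondecreasing in $s$ for $x\ge0$.

The slope $\alpha(s)=\partial_xm(s,0)$ solves $\dot\alpha=c\alpha(K+\alpha)$. The seminorm $[m]_1$ satisfies the corresponding integral inequality with the same initial value, so $[m]_1=\alpha$. Explicitly,
$$\frac{\alpha(s)}{K+\alpha(s)}=(1-e^{-\eta_n})\exp\Big(K\int_0^sc\Big).$$
At $s=\tau_n$ the right side equals $3/4$. So the solution exists throughout the phase, and $w_p$ ends with slope $4K$.

For $i\in\mathcal I$ we have $\partial_s\partial_xw_i=c\,(\partial_xm)(cw_i)\,\partial_xw_i$. Thus the Lipschitz constants of these functions are still attained at $0$, and they all grow by the same factor. Over Phases I and II this factor is $4$. The passive functions therefore end as one common profile of slope $2K$.

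In Phase III only $w_p$ moves, and it solves $\partial_sw_p=-m(s,cw_p)$. By the symmetry of $\beta$, it retraces Phase II backwards. Phase IV returns it to $P$.

The groups now have slopes $2^{n+1}$ and $2^n$, and they exchange roles for stage $n+1$. Throughout stage $n$, all Lipschitz constants are at most $4K$.

*Step 4: the modulus.* Put $\gamma=1-8/n$ and $A=(4c_nK)^\gamma\ge1$. Since $4c_nK\ge2^{n/2}$, we have $(4c_nK)^{1-\gamma}\ge16$, and therefore $A\tau_n\le J_n/2$.

In Phase II, $\|m(cw_i)\|_\gamma\le A\|m\|_\gamma$. By (18), it follows that
$$\|m(s)\|_\gamma\le e^{As}\|m(0)\|_\gamma,\qquad\|w_i(s)-w_i(0)\|_\gamma\le e^{J_n/2}\|m(0)\|_\gamma .$$
Let $\Delta$ be the change in any $w_i$ from the start of stage $n$ to any time in that stage. We have $\|P\|_\gamma,\|Q\|_\gamma\le3K$, and the last two phases only revisit earlier values. So (17) gives
$$\|\Delta\|_\gamma\le18\cdot2^ne^{-J_n/2}\le2^{-n}e^{-8\ell_n/n}.\tag{19}$$
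In particular $\|\Delta\|\le2^{-n}$, so $|w_i|\le1$ at all times.

Let $r=|x-x'|$. If $r\ge e^{-\ell_n}$, then (19) gives $|\Delta(x)-\Delta(x')|\le2^{-n}r$. If $r<e^{-\ell_n}$, then $2^n\le\omega(r)/r$, and we use $[\Delta]_1\le8\cdot2^n$. Summing over the stages,
$$|w_i(s,x)-w_i(s,x')|\le(2^{n_0}+1)r+8r\sum_{n\ge n_0:\,2^n\le\omega(r)/r}2^n\le(2^{n_0}+17)\,\omega(r).$$
This proves the first property.

The function $w_0$ moves only when it is passive. So it is nondecreasing in time on $x\ge0$, and its slope at $0$ increases to infinity. Hence $\liminf_{x\to0}w_0(S,x)/x\ge\partial_xw_0(s,0)$ for every $s<S$, which proves the second property. ∎

### 5.2. The counterexample

**Theorem 3.** *Let $\omega$ be a modulus violating (2). There exist $0<t_*<T$ and admissible data, with five marks, such that the following hold.*

1. *From every initial time $t>t_*$, system (3) and the MV-FBSDE are uniquely solvable. Their decoupling field $V$ is regular on each such $[t,T]$ and is a classical solution of (1) on $(t_*,T]$.*
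2. *We have $\sup_{t>t_*,\,\mu}[V(t,\cdot,\mu)]_\omega<\infty$, whereas $\partial_xV(t,0,\mu)\to\infty$ as $t\downarrow t_*$.*
3. *There is no decoupling field on $[t,T]$ for any $t<t_*$.*

*If $\omega(r)\ge r\log^{1+\varepsilon}(1/r)$ for some $\varepsilon>0$ and all small $r$, the data can be taken $C_b^\infty$ in all variables, including time.*

*Proof.* Take $S,e_i,c_{ij},w_i$ from Proposition 2, and put $T=S+1$ and $t_*=1$. We place the five functions $w_i$ on disjoint intervals of the line, and add a sixth interval for equation (9).

*Step 1: the coefficients.* For $0\le i\le5$, let $x_i=5i$ and $U_i=[x_i-2,x_i+2]$, and put $U=\bigcup U_i$. Let $\zeta_i$ be smooth, supported in $U_i$, and equal to $1$ on $[x_i-1,x_i+1]$.

Choose maps $\Psi_0,\dots,\Psi_4$ with $\Psi_j-\mathrm{id}\in C_b^\infty$ such that
$$\Psi_j=x_j\ \text{on }U\quad(1\le j\le4),\qquad\Psi_0=\mathrm{id}\ \text{on }U_0\cup\dots\cup U_4,\qquad\Psi_0=0\ \text{on }U_5 .$$
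Let $\kappa\in C_b^\infty$ be nondecreasing, with $\kappa=0$ on $[0,S]$ and $0<\kappa\le1$ on $(S,\infty)$. With $e_5=0$, define
$$\begin{aligned}
h_j&=\Psi_j(x)-x+\chi(y)\sum_{i=0}^4c_{ij}(s)\zeta_i(x),\qquad1\le j\le4,\\
h_0&=\Psi_0(x)-x+\kappa(s)\big[\zeta_0(x)\chi(y)-\zeta_5(x)\sin(x-x_5+y)\big],\\
f&=\chi(y)\sum_{i=0}^5(4+e_i(s))\zeta_i(x),\qquad g(x)=\sum_{i=0}^4w_i(0,x-x_i).
\end{aligned}$$
These data are admissible. They are $C_b^\infty$ whenever $e_i$ and $c_{ij}$ are smooth.

*Step 2: the solution before $S$.* Put $v(s,x)=\sum_{i=0}^4w_i(s,x-x_i)$. Let $\tilde v$ solve the linear equation
$$\partial_s\tilde v=\sum_{j=0}^4(\tilde v\circ\Psi_j-\tilde v)+\Big(\sum_{j=0}^4v\circ\Psi_j\Big)-v,\qquad\tilde v(0)=0.\tag{20}$$
The source term vanishes on $U$, and every $\Psi_j$ maps $U$ into itself. Hence $\tilde v=0$ on $U$.

We claim that $w=v+\tilde v$ solves (5) on $[0,S)$. On $[x_i-1,x_i+1]$ with $i\le4$, equation (5) is (15). On the rest of $U$, both sides of (5) vanish. Outside $U$ we have $v=0$, and (5) is (20).

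Since $[\phi\circ\Psi_j]_\omega\le\max(1,[\Psi_j]_1)[\phi]_\omega$, Gronwall's lemma applied to (20) gives $\sup_{s<S}[w(s)]_\omega<\infty$. The same argument shows that $w$ is Lipschitz in $x$ on compact subintervals of $[0,S)$.

By Lemma 3, $w$ is the smooth solution of (5). Together with Proposition 2, this proves the first two assertions for $V(t,x,\mu)=w(T-t,x)$.

*Step 3: no continuation.* A decoupling field on $[t,T]$ with $t<t_*$ would give a Borel solution on some interval $[0,S+\varepsilon]$. By Lemma 3 this solution extends $w$, so we denote it by $w$ as well.

After time $S$, all $e_i$ and $c_{ij}$ vanish. The four values $w(s,x_j)$, $1\le j\le4$, then solve a closed Lipschitz system of ODEs. They start from its equilibrium $0$, so they remain zero.

Decrease $\varepsilon$ so that $|w|\le5$ on $U$. On $[-1,1]$, equation (5) is then (8) with $\varphi=\mathrm{id}$. On $[x_5-1,x_5+1]$ it is (9) with $x_*=x_5$. Moreover $w(S,\cdot)$ is continuous, vanishes at $0$ and $x_5$, and satisfies $w(S,x)/x\to+\infty$ by Proposition 2. This contradicts Proposition 1. ∎

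**Remark 3.** Theorems 2 and 3 exclude single-valued decoupling fields. They make no claim about set-valued relaxations of (1), or about solutions of (3) in which $Y$ depends on the past of $X$.
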